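\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dt}[1]{(#1)^{\boldsymbol{\cdot}}}

\begin{document}

\title{\textsc{Reflect-Reflect-Relax at Tangential Intersections: Stability, Decay of the Gap, and Sharp Solution Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
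\maketitle

\begin{abstract}\noindent
The gap of the Reflect--Reflect--Relax (RRR) flow is known to decay exponentially near a transversal intersection of two manifolds. We prove local convergence at three classes of \emph{tangential} intersections, for the flow and for every relaxation parameter in $(0,2)$, including Douglas--Rachford. At a \emph{definite quadratic contact}, in any codimension, the gap still decays exponentially along every nearby orbit.

When the manifolds have a single common normal direction, we determine the \emph{worst-case time} needed to reach gap $\delta$. It has order $\delta^{-1/2}$ at a definite quadratic contact and order $\delta^{-1}$ at a \emph{saddle}. No other second-order data guarantee convergence. For analytic manifolds with one common normal and no transversal points nearby, contact of any degeneracy is allowed: orbits have finite length, and the time is $O(\delta^{-\theta})$ for a \emph{\L ojasiewicz exponent} $\theta$.
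\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 37N40; Secondary 65K10, 90C26, 37C75.

\noindent{\bfseries Keywords:} Reflect-Reflect-Relax, Douglas--Rachford, flow limit, tangential intersection, Lyapunov stability, \L ojasiewicz inequality

\section{Introduction}

Reflection methods look for a point common to two closed sets $A,B\subset\R^m$ using only the projections $P_A$ and $P_B$. The Reflect-Reflect-Relax (RRR) algorithm is the iteration
\[
x_{k+1}=x_k+\eps\,v(x_k),\qquad v(x):=P_B(2P_Ax-x)-P_Ax,
\]
and $\eps=1$ is the Douglas--Rachford method. Elser \cite{Elser} proposed to study it in the rescaled time $t=k\eps$ through the flow $\dot x=v(x)$. Krishan Lal \cite[Theorem~3.1]{Lal} proved that near a transversal intersection of two $C^2$ manifolds the flow satisfies
\begin{equation}\label{eq:lal}
|v(x(t))|\le Ce^{-\mu t}\,|v(x(0))|,
\end{equation}
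so that the \emph{gap} $|v|$ falls below $\delta$ in time $O(\log(1/\delta))$. For the iteration, local linear convergence is known for superregular sets that are transversal, or transversal within their affine hull \cite{HesseLuke,Phan,DaoPhan}.

Much less is known when nonconvex sets are tangent. Local convergence of Douglas--Rachford holds for finite unions of convex sets, but can fail for general closed sets \cite{BauschkeNoll}. A sphere with a tangent line is treated in \cite{BorweinSims}. Dao and Tam \cite{DaoTam}, extending Benoist \cite{Benoist}, treat a hyperplane and the graph of a function $f$ when $f\nabla f/|\nabla f|^2$ has a suitable convex potential. Such a potential exists only if $|\nabla f|$ is locally constant on level sets, which excludes every saddle. The general results based on \L ojasiewicz inequalities concern other algorithms, namely alternating projections \cite{NollRondepierre} and a damped variant of Douglas--Rachford \cite{LiPong}.

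Our aim is to replace transversality by conditions on the higher-order contact of two curved manifolds, with the algorithm unchanged. The difficulty is that the Jacobian of $v$ at a tangential point vanishes on the common tangent space and on the common normal space. Stability in those directions is decided by nonlinear terms, and the leading ones conserve an energy instead of dissipating it.

\paragraph{Contributions and scope.}
The \emph{corank} of an intersection point is the dimension of the common normal space. It is zero at transversal points, and at most one whenever $A$ or $B$ is a hypersurface. We prove the following for the flow and for all $\eps\in(0,2)$.
\begin{enumerate}[(i)]
\item \textbf{Definite contact in any corank.} RRR is locally convergent at a definite contact of any finite order. For order two, the gap decays exponentially along every orbit (Theorem~\ref{thm:definite}).
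\item \textbf{Degenerate analytic contact.} In corank one, if no transversal points lie nearby, orbits have finite length and the solution time is $O(\delta^{-\theta})$ (Theorem~\ref{thm:tangent}). The exponent is attained (Corollary~\ref{cor:order}).
\item \textbf{Saddle contact.} At a nondegenerate saddle of corank one, RRR is locally convergent and the worst-case solution time has exact order $1/\delta$ (Theorem~\ref{thm:saddle}).
\item \textbf{Sharpness.} In corank one, the second-order data guarantee local convergence exactly when they are nondegenerate (Theorem~\ref{thm:class}). For an analytic curve and an analytic manifold, no condition on the intersection is needed (Corollary~\ref{cor:free}).
\end{enumerate}
The results are local and assume smooth manifolds. The exponential rates in (i) depend on the orbit. This is unavoidable, because our lower bounds on solution times rule out the uniform estimate \eqref{eq:lal}.

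\section{Preliminaries}

\subsection{RRR orbits and solution times}

Throughout, $A$ and $B$ are closed sets that are $C^\infty$ embedded submanifolds near $x^*\in A\cap B$. We translate so that $x^*=0$. The maps
\[
a:=P_Ax,\quad b:=P_B(2a-x),\quad p:=x-a,\quad q:=2a-x-b,\quad v=b-a=-(p+q)
\]
are smooth near $0$ and vanish at $0$. The vector $p$ is normal to $A$ at $a$, and $q$ is normal to $B$ at $b$. The gap is $g:=|v|$. If $g(x)=0$, then $P_Ax\in A\cap B$.

Fix $\bar\eps\in[1,2)$. For $0<\eps\le\bar\eps$, an \emph{orbit} is a solution of $x(t+\eps)=x(t)+\eps v(x(t))$, $t\in\eps\mathbb N$. For $\eps=0$ it is a solution of $\dot x=v(x)$. To treat both cases together, put, for a function $h$ of $x$,
\[
h_+:=h(x+\eps v(x)),\qquad \dot h:=\frac{h_+-h}{\eps}\quad(\eps>0),\qquad \dot h:=Dh(x)v(x)\quad(\eps=0).
\]
For $\eps>0$, each time in $\eps\mathbb N$ has measure $\eps$ and $\int_s^t$ is taken over $[s,t)$. Thus $h(t)-h(s)=\int_s^t\dot h$ in all cases. The constants in $O(\cdot)$, $\lesssim$, $\asymp$, and the positive constants $c,C$, depend only on $A$, $B$ and $\bar\eps$. For functions smooth near $0$,
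\begin{equation}\label{eq:calc}
\dot h=Dh(x)v+O(g^2),\qquad \dt{h_1h_2}=\dot h_1h_2+h_1\dot h_2+\eps\dot h_1\dot h_2 .
\end{equation}
In particular $|\dt{g^2}|\lesssim g^2$. We also use the following fact along orbits:
\begin{equation}\label{eq:tail}
h\ge0,\quad |\dot h|\lesssim h,\quad \int_0^\infty h<\infty\qquad\Longrightarrow\qquad h(t)\lesssim\int_t^\infty h\ \to\ 0 .
\end{equation}
Indeed, $h$ has bounded variation, its limit must be $0$, and $h(t)=-\int_t^\infty\dot h$.

\begin{definition}[Local convergence]
RRR is \emph{locally convergent} at $x^*$ if every neighborhood $U_1$ of $x^*$ contains a neighborhood $U_0$ with the following property. For all $\eps\in[0,\bar\eps]$, every orbit starting in $U_0$ stays in $U_1$ and converges to a zero of $v$. The shadows $P_Ax(t)$ then converge to a point of $A\cap B$.
\end{definition}

For $0<\delta<\frac12$ and an orbit starting at $x_0$, let
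\[
T_\delta(\eps;x_0):=\inf\{t: g(t)\le\delta\},\qquad S_\delta(\eps;x_0):=\operatorname{meas}\{t: g(t)>\delta\}.
\]
Clearly $T_\delta\le S_\delta$. The \emph{worst-case solution time} is $\overline T_\delta:=\sup_{x_0\in U_0}T_\delta(\eps;x_0)$. Bounds on these quantities are meant for every sufficiently small neighborhood $U_0$ of $x^*$, as $\delta\downarrow0$, uniformly in $\eps\in[0,\bar\eps]$ and $x_0\in U_0$.

\subsection{The contact map}

Let $\cN_A,\cN_B$ be the normal spaces of $A,B$ at $0$. Set
\[
\cT:=(\cN_A+\cN_B)^\perp,\quad \cN:=\cN_A\cap\cN_B,\quad \cE_A:=\cN_A\cap\cN^\perp,\quad \cE_B:=\cN_B\cap\cN^\perp .
\]
The sum $\cE:=\cE_A+\cE_B$ is direct, and $\R^m=\cT\oplus\cE\oplus\cN$ is orthogonal. Here $\cT$ is the common tangent space and $\dim\cN$ is the corank.

\begin{lemma}[Adapted coordinates]\label{lem:chart}
There are a chart $\Theta=(\xi,\alpha,\beta,w)$ at $0$ with values in $\cT\times\cE_A\times\cE_B\times\cN$, and a smooth germ $F:\cT\to\cN$ with $F(0)=0$ and $DF(0)=0$, such that locally
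\[
A=\{\alpha=0,\ w=0\},\qquad B=\{\beta=0,\ w=F(\xi)\}.
\]
Moreover, $\Theta(0)=0$, $D\Theta(0)=(P_\cT,P_{\cE_A},P_{\cE_B},P_\cN)$, and $\xi=P_\cT\circ P_\Sigma$, where $\Sigma:=\{\alpha=0,\beta=0,w=0\}$. If $A$ and $B$ are analytic, $F$ can be taken analytic.
\end{lemma}

\begin{proof}
Choose defining equations $(\alpha,w_0)$ for $A$ with derivative $(P_{\cE_A},P_\cN)$ at $0$, and a map $\beta$ vanishing on $B$ with $D\beta(0)=P_{\cE_B}$. Their common zero set $\Sigma$ is a manifold tangent to $\cT$. With $\xi:=P_\cT\circ P_\Sigma$, the map $(\xi,\alpha,\beta,w_0)$ is a chart. In this chart $B=\{\beta=0,\ w_0=h(\xi,\alpha)\}$ for some $h$ with $Dh(0)=0$. Put $F:=h(\cdot,0)$ and $w:=w_0-h(\xi,\alpha)+h(\xi,0)$. Each step preserves analyticity.
\end{proof}

We fix such a chart and call $F$ the \emph{contact map}. Its zeros correspond to the points of $A\cap B$, and such a point is transversal exactly when $DF$ is onto there. Comparing the curves $\Theta^{-1}(su,0,0,0)$ and $\Theta^{-1}(su,0,0,F(su))$ shows that
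\[
D^2F(0)=P_\cN(\mathrm{II}_B-\mathrm{II}_A)\big|_{\cT\times\cT},
\]
where $\mathrm{II}$ denotes the second fundamental form. In corank one we identify $\cN$ with $\R$ by a unit vector and write $f$ for $F$.

\subsection{Regularity classes}

We consider three kinds of contact.
\begin{itemize}
\item \textbf{(C1) Definite contact of order $n\ge2$.} We have $\cT\ne\{0\}$ and $F=F_n+O(|u|^{n+1})$ with $F_n$ homogeneous of degree $n$. Some $\ell\in\cN$ satisfies $\ip{\ell}{F_n(u)}\neq0$ for all $u\ne0$. The corank is arbitrary. For $n=2$ this is the analogue of prestress stability in rigidity theory \cite{ConnellyWhiteley}.
\item \textbf{(C2) Purely tangential contact.} The corank is one, no point of $A\cap B$ near $x^*$ is transversal, and for some $\theta\in[\frac12,1)$,
\begin{equation}\label{eq:loj}
|f(u)|^\theta\le C|\nabla f(u)|\qquad\text{near }0 .
\end{equation}
By \L ojasiewicz's gradient inequality \cite{Loj}, every real-analytic $f$ with $f(0)=0$ satisfies \eqref{eq:loj} for some such $\theta$.
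\item \textbf{(C3) Saddle contact.} The corank is one, and $D^2f(0)$ is invertible and indefinite.
\end{itemize}

\subsection{The Jacobian and the slow cone}

Let $\eta>0$ be small and put $U:=\{|x|<\eta^3\}$. Call $x\in U$ \emph{slow} if $|P_\cE v|\le\eta g$. Inside proofs, implied constants do not depend on $\eta$, which is finally fixed in terms of $A$, $B$ and $\bar\eps$. The next lemma is a standard invariant-cone argument.

\begin{lemma}[Fast phase]\label{lem:fast}
Let $|x_0|$ be sufficiently small, and let $t_0\in[0,\infty]$ be the first time at which the orbit is slow. For $t\le t_0$,
\[
g(t)\le e^{-c\eta^2t}g(0),\qquad |x(t)|\le C\eta^{-2}|x_0| .
\]
From $t_0$ on, the orbit is slow for as long as it stays in $U$.
\end{lemma}

\begin{proof}
We have $J:=Dv(0)=\frac12(r_Br_A-\Id)$, where $r_A,r_B$ are the reflections in the two tangent spaces. The map $r_Br_A$ is orthogonal with fixed space $\cT\oplus\cN$. Hence $\ip{Jz}{z}=-|Jz|^2$, $J=JP_\cE=P_\cE J$, and $J$ is invertible on $\cE$. Since $\dot v=Jv+O(|x|g)$, both $\dt{g^2}$ and $\dt{|P_\cE v|^2}$ equal
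\[
-(2-\eps)|Jv|^2+O(\eta^3g^2)\qquad\text{on }U .
\]
Choose $c_0\in(0,\frac12]$ with $(2-\bar\eps)|Jz|^2\ge2c_0|P_\cE z|^2$ for all $z$. At points that are not slow we get $\dt{g^2}\le-c_0\eta^2g^2$. This gives the first bound, and integrating it gives the second, which keeps the orbit in $U$ up to time $t_0$. Finally, $h:=|P_\cE v|^2-\eta^2g^2$ satisfies $\dot h\le-c_0h$ on $U$. As $\eps c_0<1$, the inequality $h\le0$ persists.
\end{proof}

\subsection{Reduced dynamics}

Put $u:=\xi(b)$ and abbreviate $F=F(u)$. Since $p$ and $q$ are normal vectors, there are unique $\pi\in\cE_A$, $\pi'\in\cE_B$ and $\kappa,\kappa'\in\cN$ with
\begin{equation}\label{eq:mult}
p=D\Theta(a)^\top(0,\pi,0,\kappa'),\qquad q=D\Theta(b)^\top(G,0,\pi',-\kappa),\qquad G:=DF(u)^\top\kappa .
\end{equation}
All of these are smooth functions of $x$ that vanish at $0$. At slow points, $(u,\kappa)$ follows the Arrow--Hurwicz dynamics \cite{AHU} of $\ip{\kappa}{F(u)}$, with errors that are small relative to the gap.

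\begin{lemma}[Reduced equations]\label{lem:red}
Let $\lambda:=P_\cN x$. At every slow point,
\begin{gather}
g^2\asymp|F|^2+|G|^2,\qquad g\lesssim|x||u|,\qquad |x|\asymp|u|+|\kappa|,\label{eq:size}\\
\dot u=-G+O(\eta g),\qquad \dot\kappa=F+O(\eta g),\label{eq:red}\\
\dot\lambda=F+O(|u|g),\qquad \kappa=\lambda+O(|x||u|),\qquad x=\lambda+O(|u|).\label{eq:lam}
\end{gather}
In corank one, let $d$ be the signed distance to the hypersurface $\{w=0\}$, with the sign of $w$, and let $\nu:=|\nabla w(a)|=1+O(|x|)$. Then at slow points
\begin{equation}\label{eq:d}
d=\nu(\kappa-f)+O(\eta g),\qquad \dot d=f/\nu+O(g^2).
\end{equation}
In any corank, every sufficiently small pair $(u,\kappa)$ is attained at a slow point.
\end{lemma}

\begin{proof}
Add the two equations in \eqref{eq:mult}. Since $|a-b|=g$, we get $-v=D\Theta(b)^\top\zeta+O(|x|g)$ with $\zeta:=(G,\pi,\pi',\kappa'-\kappa)$. Thus $\zeta=O(g)$, and
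\[
-v=G+(\pi+\pi')+(\kappa'-\kappa)+O(|x|g).
\]
We also have
\[
\bigl(u-\xi(a),\,\alpha(b),\,-\beta(a),\,F\bigr)=\Theta(b)-\Theta(a)=D\Theta(0)v+O\bigl((|a|+|b|)g\bigr).
\]
Taking components in these two identities at a slow point gives
\begin{equation}\label{eq:comp}
\begin{gathered}
v=F-G+O(\eta g),\qquad \xi(a)=u+G+O(\eta g),\qquad \kappa'=\kappa-F+O(\eta g),\\
|\pi|+|\pi'|+|\alpha(b)|+|\beta(a)|\lesssim\eta g .
\end{gathered}
\end{equation}
As $F\perp G$, the first two relations in \eqref{eq:size} follow.

Next, $|b|\lesssim|\Theta(b)|\lesssim|u|+g\lesssim|u|$, and hence $|a|\lesssim|u|$. The second identity now gives $\dot\lambda=P_\cN v=F+O(|u|g)$. By \eqref{eq:mult} and \eqref{eq:comp}, $p=\kappa+O(|x||u|)$, while $w(a)=0$ gives $P_\cN a=O(|u|^2)$. Since $x=a+p$, this proves the rest of \eqref{eq:size} and \eqref{eq:lam}.

Linearizing at $0$ gives $u=P_\cT x+O(|x|^2)$ and $\kappa=-P_\cN q+O(|x|^2)=P_\cN x+O(|x|^2)$. So \eqref{eq:red} follows from \eqref{eq:calc} and \eqref{eq:comp}. The map $x\mapsto(u,P_\cE v,\kappa)$ has the invertible derivative $(P_\cT,J,P_\cN)$ at $0$. Prescribing $P_\cE v=0$ proves the last assertion.

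In corank one, $x$ lies within $O(\eta g)$ of $a+\kappa'\nabla w(a)$. At that point $d=\nu\kappa'$ and $\nabla d=\nabla w(a)/\nu$. Together with $\ip{\nabla w(a)}{v}=w(b)-w(a)+O(g^2)=f+O(g^2)$, this gives \eqref{eq:d}.
\end{proof}

\begin{remark}[The transversal case]\label{rem:trans}
If $F\equiv0$, as at a transversal point, then $g=0$ at all slow points by \eqref{eq:size}. Lemma~\ref{lem:fast} then gives local convergence and recovers \eqref{eq:lal}.
\end{remark}

\section{Main Results}

By Lemma~\ref{lem:fast}, an orbit that never becomes slow converges exponentially. Any other orbit becomes slow at distance $O(\eta^{-2}|x_0|)$ from $0$, and its fast phase contributes $O(\eta^{-2}\log(1/\delta))$ to $S_\delta$. In the proofs of Theorems~\ref{thm:definite}, \ref{thm:tangent} and~\ref{thm:saddle} we may therefore assume that $x_0$ is slow and that $g(x_0)\ne0$. Lemma~\ref{lem:red} then applies until the orbit leaves $U$. Since $|\dot u|\lesssim|x||u|$, one step changes $u$ by less than $|u|/2$, and $u$ does not vanish.

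\subsection{Definite contact}

Under (C1), one component of $\lambda$ is monotone, and it controls the variation of an almost conserved energy. Exponential decay needs a further argument, because the quadratic form $\ip{\lambda}{F_2}$ may be singular at the limit of the orbit.

\begin{theorem}[Convergence and exponential decay of the gap]\label{thm:definite}
Assume (C1). Then:
\begin{enumerate}[(i)]
\item RRR is locally convergent at $x^*$, with $|x(t)-x^*|\le C|x_0-x^*|$;
\item $S_\delta\lesssim\delta^{-n/(n-1)}$ and $\overline T_\delta\gtrsim\delta^{-(n-1)/n}$;
\item if $n=2$, every orbit starting near $x^*$ satisfies $g(t)\le C_0e^{-\mu_0t}$ for all $t$, with $C_0,\mu_0>0$ depending on the orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (a monotone quantity).}
By \eqref{eq:size}, $|u|^n\lesssim g\lesssim|x||u|^{n-1}$. The path of $u$, with consecutive iterates joined by segments, avoids $0$. So $\ip{\ell}{F_n(u)}$ keeps its sign, which we may take to be positive. By \eqref{eq:lam}, $\ip{\ell}{\dot\lambda}\gtrsim|u|^n$. Hence
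\begin{equation}\label{eq:mono}
\int_s^t|u|^n\lesssim|\lambda(t)-\lambda(s)|,\qquad |\dot\lambda|\lesssim|u|^n .
\end{equation}

\emph{Step 2 (stability and convergence).}
Let $V:=|u|^2+n|\lambda|^2\asymp|x|^2$. Euler's identity gives $DF(u)u=nF+O(|u|^{n+1})$. By \eqref{eq:red} and \eqref{eq:lam},
\[
\dot V=-2\ip{\kappa}{DF(u)u}+2n\ip{\lambda}{F}+O(\eta|u|g)=O(\eta|x||u|^n).
\]
Thus $|\dt{\sqrt V}|\lesssim\eta|u|^n$, and \eqref{eq:mono} yields
\[
\bigl|\sqrt{V(t)}-\sqrt{V(0)}\bigr|\lesssim\eta\bigl(\sqrt{V(t)}+\sqrt{V(0)}\bigr).
\]
For small $\eta$ this gives $|x(t)|\asymp|x_0|$. As $|x_+|\lesssim|x|$, an orbit with small $x_0$ never leaves $U$. Now \eqref{eq:mono} shows that $\int_0^\infty|u|^n\lesssim|x_0|$ and that $\lambda$ has a limit $\lambda_\infty$. By \eqref{eq:tail}, $u\to0$. Therefore $x\to\lambda_\infty$ and $g\to0$, which proves (i).

\emph{Step 3 (solution times).}
We have $\int g^{n/(n-1)}\lesssim\int|u|^n\lesssim1$, which bounds $S_\delta$. For the lower bound, start at a slow point with $\kappa=0$ and $|u|=r$. Then $|x|\lesssim r$ and $|\dot u|\lesssim r^n$ at all times. For $t\le cr^{1-n}$ we thus have $|u|\ge r/2$ and $g\gtrsim r^n$. Take $r=C\delta^{1/n}$ with $C$ large.

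\emph{Step 4 (two inequalities for $n=2$).}
For $z\in\cN$, let $H(z)$ be the Hessian of $\ip{z}{F_2}$. Put
\[
H:=H(\lambda_\infty),\qquad \mu:=\lambda-\lambda_\infty,\qquad \rho:=|u|+|\mu| .
\]
Note that $\|H\|+\rho\lesssim\eta$. By \eqref{eq:lam}, $G=Hu+H(\mu)u+O(\eta|u|^2)$. Hence $g\lesssim|Hu|+\rho|u|$, and
\[
\dot u=-Hu-H(\mu)u+O\bigl(\eta|Hu|+\eta\rho|u|\bigr),\qquad \dot\mu=F_2(u)+O(\eta|u|^2).
\]
Let $Y:=\ip{Hu}{u}$ and $W:=|u|^2+2|\mu|^2$. Since $H$ is symmetric, there is $K\ge1$, depending on the orbit, with $|Y|\le K|Hu|^2$. Using \eqref{eq:calc} and $\ip{H(\mu)u}{u}=2\ip{\mu}{F_2(u)}$, we obtain
\begin{equation}\label{eq:YW}
\dot Y\le-|Hu|^2+C\rho^2|u|^2,\qquad |\dot W|\lesssim K|Hu|^2+\eta|u||Hu|+\eta\rho|u|^2 .
\end{equation}

\emph{Step 5 (exponential decay).}
Fix $t$, and let $\bar\rho:=\sup_{s\ge t}\rho(s)>0$ and $Z:=\int_t^\infty|Hu|^2$. By \eqref{eq:mono}, $\int_t^\infty|u|^2\lesssim\bar\rho$. Since $Y$ and $W$ tend to $0$, integration of \eqref{eq:YW} and the Cauchy--Schwarz inequality give
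\[
Z\le K|Hu(t)|^2+C\bar\rho^{\,3},\qquad \bar\rho^{\,2}\lesssim KZ+\eta\sqrt{\bar\rho Z}+\eta\bar\rho^{\,2}.
\]
If $K|Hu(t)|^2\le\bar\rho^{\,3}$, these imply $1\lesssim K\bar\rho+\eta$. This is false for large $t$, because $\eta$ is small and $\bar\rho\to0$. So $\rho^3\le K|Hu|^2$ for all large $t$, and $\rho^2|u|^2=o(|Hu|^2)$. Eventually, then,
\[
g\lesssim|Hu|,\qquad \dot Y\le-\tfrac12|Hu|^2\le-\frac{|Y|}{2K}.
\]
Thus $Y$ decreases to $0$ exponentially. By \eqref{eq:tail}, $g(t)^2\lesssim\int_t^\infty|Hu|^2\le2Y(t)$ for large $t$, which proves (iii).
\end{proof}

\subsection{Purely tangential contact}

Under (C2), the set $A\cap B$ may be singular and the order of contact may depend on the direction, so homogeneity is not available. We use instead a Riccati inequality for the ratio $\kappa/f$.

\begin{theorem}[Finite length and the \L ojasiewicz solution time]\label{thm:tangent}
Assume (C2). Then RRR is locally convergent at $x^*$, all orbits starting near $x^*$ have finite length, and $S_\delta\lesssim\delta^{-\theta}$.
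\end{theorem}

\begin{proof}
Let $t_*\le\infty$ be the first time at which the orbit is outside $U$. All estimates below concern times $t<t_*$.

\emph{Step 1 ($f$ keeps its sign).}
Let $L>0$ bound $\|D^2f\|$ near $0$. We claim that $|\nabla f|^2\le4L|f|$ near $0$. If this fails at $u$, consider the segment through $u$ parallel to $\nabla f(u)$ that extends a distance $|\nabla f(u)|/(2L)$ on either side. The derivative of $f$ along it is at least $|\nabla f(u)|/2$. So it contains a zero of $f$ with nonzero gradient. This is a transversal point at distance $O(|u|)$ from $0$, contrary to (C2).

By the claim and Lemma~\ref{lem:red},
\begin{equation}\label{eq:gf}
g^2\lesssim f^2+\kappa^2|f|\lesssim|x|^2|f|,\qquad \dot f=\ip{\nabla f}{\dot u}+O(g^2)=O(|x||f|).
\end{equation}
As $g(0)\ne0$, the value $f=f(u)$ is nonzero, keeps its sign, and satisfies $f_+/f\in[\frac12,2]$. Reversing the orientation of $\cN$ if necessary, we assume $f>0$.

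\emph{Step 2 (the Riccati inequality).}
Here $G=\kappa\nabla f$, so \eqref{eq:red} gives $f\dot\kappa-\kappa\dot f=f^2+|G|^2+O(\eta g^2)\asymp g^2$. Thus $\sigma:=\kappa/f$ satisfies
\[
\dot\sigma=\frac{f\dot\kappa-\kappa\dot f}{ff_+}\asymp\frac{g^2}{f^2}.
\]
We have $g\gtrsim f$. By \eqref{eq:loj}, also $g\gtrsim|\kappa|f^\theta=|\sigma|f^{1+\theta}$, that is, $(g/f)^{1+\theta}\gtrsim g^\theta|\sigma|$. With $\gamma:=2/(1+\theta)>1$, and using \eqref{eq:gf} for the upper bound,
\begin{equation}\label{eq:ric}
(1+g^\theta|\sigma|)^\gamma\lesssim\dot\sigma\lesssim1+|\sigma| .
\end{equation}

\emph{Step 3 (time and length).}
Let $\Gamma(s):=\int_0^s(1+\delta^\theta|s'|)^{-\gamma}\,ds'$. Then $|\Gamma|\lesssim\delta^{-\theta}$, and $\Gamma(\sigma)$ increases along the orbit. By the upper bound in \eqref{eq:ric}, $1+\delta^\theta|s|\lesssim1+\delta^\theta|\sigma|$ for $s\in[\sigma,\sigma_+]$. By the lower bound, $\dt{\Gamma(\sigma)}\gtrsim1$ whenever $g>\delta$. Therefore
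\begin{equation}\label{eq:time}
\operatorname{meas}\{t<t_*: g(t)>\delta\}\lesssim\delta^{-\theta}.
\end{equation}
Let $M:=\sup_{t<t_*}g(t)$. Integrating \eqref{eq:time} over $\delta\in(0,M)$ gives
\begin{equation}\label{eq:length}
\int_0^{t_*}g\lesssim M^{1-\theta}.
\end{equation}

\emph{Step 4 (stability).}
Let $t_1$ be the first time before $t_*$ with $\sigma\ge0$, or $t_1=t_*$ if there is none. By \eqref{eq:d} and \eqref{eq:gf}, $\dot d\ge f/2\ge g^2$. For $t<t_1$ we have $\kappa<0$, and then $d<0$ by \eqref{eq:d}, because $g\lesssim f+|\kappa|$. Hence $\int_0^tg^2\le|d(0)|\le|x_0|$. As $\dt{g^2}\lesssim g^2$, it follows that $g(t)^2\lesssim|x_0|$ for $t<t_1$.

For $t\ge t_1$, Gronwall's inequality gives $g(t)^2\lesssim e^{C(t-t_1)}|x_0|$. On the other hand, \eqref{eq:ric} gives $\sigma(t)\gtrsim t-t_1$, so $g^2\le f=\kappa/\sigma\lesssim1/(t-t_1)$ for $t>t_1$. Taking the smaller of the two bounds yields
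\[
M^2\lesssim\frac1{\log(1/|x_0|)} .
\]
By \eqref{eq:length}, the length of the orbit up to $t_*$ tends to $0$ with $x_0$, uniformly in $\eps$. So $t_*=\infty$ for small $x_0$, and the orbit stays in any prescribed neighborhood of $0$. It converges because its length is finite, and $g$ vanishes at the limit because $\int g<\infty$. The bound on $S_\delta$ is \eqref{eq:time}.
\end{proof}

\subsection{Saddle contact}

At a saddle, $f$ may change sign infinitely often along an orbit, and neither of the monotone quantities above is available. We construct Lyapunov functions of the form
\[
V_\Psi(x):=\Psi(\xi(x))+d(x)^2 .
\]
This form goes back to \cite{Benoist,DaoTam}. Here $A$ is curved, and $\Psi$ only has to solve one scalar equation approximately. In this subsection we assume (C3) and write $H:=D^2f(0)$. Then $|\nabla f(u)|\asymp|u|$, so
\begin{equation}\label{eq:gsad}
g\asymp|f|+|\kappa||u|\qquad\text{at slow points.}
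\end{equation}
Let $X(u)\in\cT$ be the value of $D\xi\,\nabla(f\circ\xi-w)$ at the point $\Theta^{-1}(u,0,0,f(u))$. On $\Sigma$, the map $D\xi$ annihilates all normals to $\Sigma$, in particular $\nabla w$. The point in question lies within $O(|u|^2)$ of $\Sigma$, so
\[
X(u)=\nabla f(u)+O(|u|^2).
\]
We write $Xh:=Dh\,X$ for functions $h$ on $\cT$. Note that $Xf=|Hu|^2+O(|u|^3)\asymp|u|^2$.

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Fix $K\ge2$; the implied constants and the choice of $\eta$ may depend on $K$. Let $x$ be slow with $u\ne0$. Suppose that $\Psi$ is $C^3$ on the ball of radius $|u|/K$ about $u$, with $\|D^j\Psi\|\le K|u|^{2-j}$ there for $j=1,2,3$. Suppose also that, at $u$,
\begin{equation}\label{eq:Psi}
D^2\Psi[\nabla f,\nabla f]\ge\tfrac12|\nabla f|^2,\qquad |X\Psi-2f|\le(1-\bar\eps/2)\,|f||\nabla f| .
\end{equation}
Then $-\dot V_\Psi\asymp g^2$ at $x$.
\end{lemma}

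\begin{proof}
\emph{Step 1 (position and velocity of $y:=\xi(x)$).}
Let $a':=\Theta^{-1}(\xi(a),0,0,0)\in\Sigma$ and $p':=D\Theta(a')^\top(0,\pi,0,\kappa')$. By \eqref{eq:comp}, $|a-a'|\lesssim\eta g$ and $|p-p'|\lesssim\eta g|p|$. Since $p'$ is normal to $\Sigma$ at $a'$, we have $\xi(a'+p')=\xi(a')=\xi(a)$ and $D\xi(a')p'=0$. Therefore
\begin{equation}\label{eq:y}
y=u+G+O(\eta g),\qquad D\xi(a)p=O(\eta g|p|).
\end{equation}
Next, $q=\kappa\nabla(f\circ\xi-w)(b)+D\beta(b)^\top\pi'$. The point $b$ lies within $O(\eta g)$ of $\Theta^{-1}(u,0,0,f(u))$. It also lies within $O(g)$ of $\Sigma$, where $D\xi\,D\beta^\top=0$. So
\[
D\xi(b)q=\kappa X(u)+O(\eta|\kappa|g+g^2).
\]
Now expand about $a$, using $x=a+p$, $b=a+v$ and $q=-p-v$:
\begin{align*}
D\xi(x)v&=D\xi(a)v+D^2\xi(a)[p,v]+O(|p|^2g),\\
D\xi(a)p+D\xi(b)q&=-D\xi(a)v-D^2\xi(a)[v,p]+O(g^2).
\end{align*}
On adding these lines the curvature terms cancel. Since $|p|\lesssim|\kappa|+g$ and $|p|\lesssim\eta$, we obtain
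\begin{equation}\label{eq:ydot}
\dot y=-\kappa X(u)+O(\eta|\kappa|g+g^2).
\end{equation}
By \eqref{eq:gsad}, this implies $\dot y=-G+O(\eta g)$.

\emph{Step 2 (the increment of $V_\Psi$).}
We have $\dt{\Psi(y)}=\int_0^1D\Psi(y+s\eps\dot y)\,\dot y\,ds$, where $y+s\eps\dot y=u+(1-s\eps)G+O(\eta g)$. These points lie in the given ball, because $g\lesssim\eta|u|$. Expanding $D\Psi$ about $u$ and using \eqref{eq:ydot} and $|\kappa||u|\lesssim g$, we get
\[
\dt{\Psi(y)}=-\kappa X\Psi(u)-(1-\eps/2)\,D^2\Psi(u)[G,G]+O(\eta g^2).
\]
By \eqref{eq:d}, $\dt{d^2}=2d\dot d+\eps\dot d^2=2\kappa f-(2-\eps)f^2+O(\eta g^2)$. Hence
\[
\dot V_\Psi=-\kappa(X\Psi-2f)-(1-\eps/2)\bigl(D^2\Psi[G,G]+2f^2\bigr)+O(\eta g^2).
\]
By \eqref{eq:Psi}, the first term has modulus at most $(1-\bar\eps/2)(\frac14|G|^2+f^2)$, and the last bracket is at least $\frac12|G|^2+2f^2$. All terms are $O(g^2)$, so the claim follows.
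\end{proof}

The choice $\Psi=\frac12|u|^2$ does not satisfy \eqref{eq:Psi} in general. Its cubic error contributes to $\dot V_\Psi$ at the same order as the dissipation. We remove the nonresonant part of this error by Poincar\'e's normal form method and the resonant part by a cutoff.

\begin{lemma}[Two potentials]\label{lem:pot}
There are constants $K\ge2$ and $\gamma_0>0$, and functions $\Psi$ and $\Psi_0$, with the following properties for all small $u\ne0$.
\begin{enumerate}[(i)]
\item $\Psi$ satisfies the hypotheses of Lemma~\ref{lem:lyap} at $u$, and $\Psi(u)=\frac12|u|^2+O(|u|^3)$.
\item $\Psi_0$ satisfies them if $|f(u)|\le\gamma_0|u|^2$, and $\Psi_0\asymp f^2/|u|^2$ on $\{|f|<2\gamma_0|u|^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a smooth function has \emph{order $k$} if its $j$th derivative is $O(|u|^{k-j})$ as $u\to0$, for every $j\ge0$.

(i) We have $X(\frac12|u|^2)-2f=P+O(|u|^4)$ for a cubic form $P$. Let $L$ be differentiation along the linear field $Hu$. In eigencoordinates of $H$, with eigenvalues $h_i$,
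\[
L(u_iu_ju_k)=(h_i+h_j+h_k)\,u_iu_ju_k .
\]
So $P=LP_1+P_0$ for cubic forms $P_1,P_0$, where $P_0$ collects the monomials with $h_i+h_j+h_k=0$. Each of these involves eigenvalues of both signs. Hence $LP_0=0$, and $P_0$ vanishes on the positive and negative spectral subspaces $\cT_\pm$ of $H$.

For $u\notin\cT_+\cup\cT_-$, the function $s\mapsto\sum_ih_ie^{-2sh_i}u_i^2$ has negative derivative and runs from $+\infty$ to $-\infty$. Its zero $\tau(u)$ is smooth and homogeneous of degree $0$, with $L\tau=1$. It tends to $\pm\infty$ at the nonzero points of $\cT_\pm$. For $M>0$, choose a smooth $\chi:\R\to\R$ with $\chi'=1$ on $[-M,M]$, $\chi'=0$ off $[-M-2,M+2]$, and $|\chi'|,|\chi''|\le1$. Then $\chi(\tau)$ extends smoothly to $\cT\setminus\{0\}$. Put
\[
\Psi_1:=\tfrac12|u|^2-P_1-P_0\,\chi(\tau),\qquad R:=X\Psi_1-2f .
\]
Up to terms of order $4$, we have $R=P_0(1-\chi'(\tau))$ and $XR=-P_0\chi''(\tau)$. Let $\omega_M$ be the supremum of $|P_0|$ on $\{|u|=1,\ |\tau|\ge M\}$. Then $\omega_M\to0$ as $M\to\infty$, since $\tau$ is bounded on each compact set $\{|u|=1,\ |P_0|\ge c\}$. Moreover,
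\[
|R|+|XR|\le3\omega_M|u|^3+C_M|u|^4 .
\]
Now set $\Psi:=\Psi_1-fR/Xf$. Then $\Psi-\frac12|u|^2$ has order $3$. This gives the derivative bounds and the first condition in \eqref{eq:Psi}. For the second,
\[
|X\Psi-2f|=\bigl|f\,X(R/Xf)\bigr|\le C\,(\omega_M+C_M|u|)\,|f||u| ,
\]
with $C$ independent of $M$. Fix $M$ large, and then take $u$ small.

(ii) Let $\varphi_s$ be the flow of $X$. For $|s|\le1$ we have $|\varphi_su|\asymp|u|$ and $\frac{d}{ds}f(\varphi_su)\asymp|u|^2$. If $\gamma_0$ is small and $|f(u)|<2\gamma_0|u|^2$, there is thus a unique $s(u)\in(-1,1)$ with $f(\varphi_{s(u)}u)=0$, and $|s(u)|\asymp|f(u)|/|u|^2$. Define
\[
\Psi_0(u):=2\int_{s(u)}^0f(\varphi_su)\,ds .
\]
Then $X\Psi_0=2f$ and $\Psi_0\asymp f^2/|u|^2$. As $r\downarrow0$, the rescalings $r^{-1}X(r\,\cdot)$ and $r^{-2}f(r\,\cdot)$ stay bounded in every $C^j$ norm on compact sets. By the implicit function theorem, $\Psi_0$ therefore has order $2$. The integrand vanishes at $s(u)$, so $|D\Psi_0|\lesssim|s(u)||u|\lesssim\gamma_0|u|$. Applying $X$ to $X\Psi_0=2f$ gives
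\[
D^2\Psi_0[X,X]=2Xf-D\Psi_0\,DX\,X=\bigl(2+O(\gamma_0+|u|)\bigr)|\nabla f|^2 .
\]
This proves \eqref{eq:Psi} for small $\gamma_0$ and $u$. Finally, if $|f(u)|\le\gamma_0|u|^2$ and $K$ is large, the ball of radius $|u|/K$ about $u$ lies in the domain of $\Psi_0$.
\end{proof}

\begin{theorem}[Convergence and sharp solution time at a saddle]\label{thm:saddle}
Assume (C3). Then:
\begin{enumerate}[(i)]
\item RRR is locally convergent at $x^*$, with $|x(t)-x^*|\le C|x_0-x^*|$;
\item the gap decays exponentially along every nearby orbit whose limit is not $x^*$;
\item $S_\delta\lesssim1/\delta$ and $\overline T_\delta\asymp1/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (stability).}
Let $V:=V_\Psi$ and $V_0:=V_{\Psi_0}$. At slow points, $y=u+O(g)$, $f(y)=f(u)+O(|u|g)$ and $d=\nu\kappa+O(g)$. So \eqref{eq:size}, \eqref{eq:gsad} and the two lemmas give
\begin{gather}
V\asymp|x|^2,\qquad -\dot V\asymp g^2,\label{eq:V}\\
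V_0\asymp g^2/|u|^2,\qquad -\dot V_0\asymp g^2\qquad\text{if }|f|\le\gamma_0|u|^2 .\label{eq:V0}
\end{gather}
By \eqref{eq:V}, $|x(t)|\lesssim|x_0|$, so an orbit with small $x_0$ stays in $U$. Also $\int g^2<\infty$, so $g\to0$ by \eqref{eq:tail}. For $r>0$, let $I_r$ be the time interval on which $r^2/4<V\le r^2$. On $I_r$ we have $|x|\asymp r$ and $g\lesssim r^2$, and $\int_{I_r}g^2\lesssim r^2$.

\emph{Step 2 (near the common normal).}
Let $\Lambda:=\kappa f$. By \eqref{eq:red}, $\dot\Lambda=f^2-|G|^2+O(\eta g^2)$. Choose $c_1\in(0,1)$ so small that, on $I_r$, the inequality $|u|\le4c_1r$ forces $|\kappa|\asymp r$ and $|G|\ge2|f|$. Then, on $I_r$,
\begin{equation}\label{eq:axis}
|u|\le4c_1r\quad\Longrightarrow\quad g\asymp r|u|,\qquad -\dot\Lambda\asymp g^2,\qquad |\Lambda|\lesssim g^2/r .
\end{equation}
For $s>0$ put $I_{r,s}:=\{t\in I_r: s<g\le2s\}$. We claim that
\begin{equation}\label{eq:axistime}
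\operatorname{meas}\{t\in I_{r,s}:|u|\le c_1r\}\lesssim r^{-2}.
\end{equation}
Let $\phi\in[0,1]$ be a fixed smooth function of $|u|/r$ that equals $1$ for $|u|\le c_1r$ and $0$ for $|u|\ge2c_1r$. If $\dot\phi\neq0$, then $c_1r/2\le|u|\le4c_1r$. There $g\asymp r^2$, so $|\dot\phi|\lesssim g/r\lesssim g^2/r^3$. Hence $\int_{I_r}|\dot\phi|\lesssim1/r$.

Let $\tilde\Lambda$ be a smooth nondecreasing function of $\Lambda$ that equals $\Lambda$ for $|\Lambda|\le C_1s^2/r$ and satisfies $|\tilde\Lambda|\le2C_1s^2/r$. By \eqref{eq:axis}, $\phi\,\dt{\tilde\Lambda}\le0$ on $I_r$. If the constant $C_1$ is large, then at the times in \eqref{eq:axistime} both $|\Lambda|$ and $|\Lambda_+|$ are below $C_1s^2/r$, so $-\phi\,\dt{\tilde\Lambda}\gtrsim s^2$. Now integrate $\dt{\phi\tilde\Lambda}=\phi\,\dt{\tilde\Lambda}+\dot\phi\,\tilde\Lambda_+$ over $I_r$. This bounds $s^2$ times the measure in \eqref{eq:axistime} by $C(s^2/r)(1+1/r)$, as claimed.

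\emph{Step 3 (near the cone $f=0$).}
By \eqref{eq:axis} and \eqref{eq:gsad}, there is $c_2>0$ such that, on $I_r$, the conditions
\begin{equation}\label{eq:zone}
|u|\ge c_1r/2,\qquad g\le c_2r^2
\end{equation}
imply $|u|>4c_1r$ and $|f|\le\gamma_0|u|^2$. Suppose that $|u|\ge c_1r$ and $g\le c_3r^2$ at some $t_1\in I_r$, where $c_3\ll c_2$ is a constant. While \eqref{eq:zone} holds, \eqref{eq:V0} gives $V_0\asymp g^2/r^2$ and $-\dot V_0\asymp r^2V_0$. Hence
\begin{equation}\label{eq:cone}
e^{-Cr^2(t-t_1)}g(t_1)\lesssim g(t)\lesssim e^{-cr^2(t-t_1)}g(t_1).
\end{equation}
In particular $g\lesssim c_3r^2$ and $|u|>4c_1r$. These bounds are stronger than \eqref{eq:zone}, and $g_+\lesssim g$, $|u_+|\ge|u|/2$. So for small $c_3$, both \eqref{eq:zone} and \eqref{eq:cone} persist for all $t\ge t_1$ in $I_r$.

\emph{Step 4 (convergence).}
If $V\to0$, then $x\to0$. Otherwise some $I_r$ contains all large times, and eventually $g\le c_3r^2$. If $|u|\ge c_1r$ at one such time, then $g$ decays exponentially by \eqref{eq:cone}. If not, \eqref{eq:axis} shows that $\Lambda$ decreases to $0$ with $\dot\Lambda\le-cr\Lambda$, and \eqref{eq:tail} gives $g(t)^2\lesssim\int_t^\infty g^2\lesssim\Lambda(t)$. In both cases $g$ decays exponentially and the orbit converges. This proves (i) and (ii).

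\emph{Step 5 (upper bound).}
We claim that $\operatorname{meas}I_{r,s}\lesssim r^{-2}$. If $2s>c_3r^2$, this follows from $\int_{I_r}g^2\lesssim r^2$. If $2s\le c_3r^2$, then by \eqref{eq:cone} any two times in $I_{r,s}$ with $|u|\ge c_1r$ differ by $O(r^{-2})$, and \eqref{eq:axistime} covers the remaining times. Moreover, $I_{r,s}$ is empty unless $r^2\gtrsim s$. Summing over dyadic $r$ gives $\operatorname{meas}\{s<g\le2s\}\lesssim1/s$. Summing over $s=2^j\delta$, $j\ge0$, gives $S_\delta\lesssim1/\delta$.

\emph{Step 6 (lower bound).}
Since $H$ is indefinite, $f$ has zeros of every small norm. Start at a slow point with $f(u)=0$ and $\kappa=c_4|u|$, where $c_4>0$ is a small constant, and put $r^2:=V(x_0)$. Then $r\le|u|\lesssim r$, and $g(0)\asymp c_4r^2$ is at most $c_3r^2$. As $|\dot V|\lesssim r^4$, the interval $I_r$ contains all times $t\le cr^{-2}$. By \eqref{eq:cone}, $g\gtrsim r^2$ at these times. Taking $|u|=C\sqrt\delta$ with $C$ large gives $T_\delta\gtrsim1/\delta$.
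\end{proof}

\subsection{Quantitative flow limit}

The first two theorems combine into an exact order, and the flow-limit behavior of solution times described in \cite{Lal} extends to all three classes.

\begin{corollary}[Exact order at a contact of order $n$]\label{cor:order}
If (C1) holds in corank one, then $\overline T_\delta\asymp\delta^{-(n-1)/n}$.
\end{corollary}

\begin{proof}
We have $|f|\asymp|u|^n$, and $|\nabla f|\gtrsim|u|^{n-1}$ by Euler's identity. So (C2) holds with $\theta=(n-1)/n$. Apply Theorems~\ref{thm:tangent} and~\ref{thm:definite}(ii).
\end{proof}

\begin{remark}[Comparison with alternating projections]
For the horizontal axis and the epigraph of $|u|^n/n$ in the plane, the $k$th iterate of alternating projections has $|u|\asymp k^{-1/(2n-2)}$ \cite{BDNP}. Reaching gap $\delta$ thus takes order $\delta^{-2(n-1)/n}$ steps, the square of the order above. An advantage of Douglas--Rachford was observed in \cite{BDNP} for these convex planar examples.
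\end{remark}

\begin{corollary}[Convergence of solution times]
Assume (C1), (C2) or (C3), and let $x_0$ be near $x^*$. For all but countably many $\delta$,
\[
\lim_{\eps\downarrow0}T_\delta(\eps;x_0)=T_\delta(0;x_0)<\infty .
\]
\end{corollary}

\begin{proof}
All orbits stay in a ball on which $v$ is smooth, so Euler's method converges uniformly on bounded time intervals. If $\delta'<\delta<\delta''$, every limit point of $T_\delta(\eps;x_0)$ therefore lies between $T_{\delta''}(0;x_0)$ and $T_{\delta'}(0;x_0)$. The function $\delta\mapsto T_\delta(0;x_0)$ is finite and monotone, so it is continuous off a countable set.
\end{proof}

\section{Sharpness and geometric consequences}

In corank one, the preceding results give a complete answer at second order.

\begin{theorem}[Second-order classification]\label{thm:class}
Suppose that the corank is one and $\cT\neq\{0\}$, and let $H:=D^2f(0)$.
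\begin{enumerate}[(i)]
\item If $H$ is definite, RRR is locally convergent and $\overline T_\delta\asymp\delta^{-1/2}$.
\item If $H$ is invertible and indefinite, RRR is locally convergent and $\overline T_\delta\asymp\delta^{-1}$.
\item Every singular symmetric $H$ occurs for two smooth hypersurfaces such that, for each $\eps\in[0,\bar\eps]$, orbits starting arbitrarily near $x^*$ leave a fixed ball.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:definite}, Corollary~\ref{cor:order} and Theorem~\ref{thm:saddle}. For (iii), choose coordinates on $\R^{m-1}$ with $He_1=0$, and put
\[
f(u):=\tfrac12\ip{Hu}{u}+h(u_1),\qquad h(s):=e^{-1/s^2}\bigl(2+\sin(s^{-3})\bigr),\quad h(0):=0 .
\]
Let $A:=\R^{m-1}\times\{0\}$ and let $B$ be the graph of $f$. The function $h$ is smooth and flat at $0$, and $h'$ has zeros $s_j\downarrow0$. At $(s_je_1,h(s_j))$ the normal to $B$ is vertical. By the tubular neighborhood theorem there is $\lambda_0>0$ such that, for large $j$,
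\[
v(s_je_1,\lambda)=(0,h(s_j))\qquad\text{whenever }|\lambda|\le\lambda_0 .
\]
Since $h(s_j)>0$, the orbit from $(s_je_1,0)$ rises at constant speed until its height reaches $\lambda_0$.
\end{proof}

For $m=2$, this example also shows that \eqref{eq:loj} cannot be dropped from (C2). We close with situations in which the hypotheses hold automatically.

\begin{corollary}[Convergence without a transversality assumption]\label{cor:free}
RRR is locally convergent at $x^*\in A\cap B$ in each of the following cases.
\begin{enumerate}[(i)]
\item $A$ and $B$ are analytic manifolds, and one of them is a curve.
\item $A$ and $B$ are analytic manifolds, one of them is a hypersurface, and either $x^*$ is isolated in $A\cap B$ or the other manifold lies locally on one closed side of the hypersurface.
\item $B$ is a regular level set of a smooth function $h$ on $\R^m$, and $h|_A$ is a Morse function. The level may be critical for $h|_A$.
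\end{enumerate}
\end{corollary}

\begin{proof}
By Remark~\ref{rem:trans} we may assume $F\not\equiv0$, so $\cT$ and $\cN$ are nonzero. In case (i), $\dim\cT=1$ and $F(u)=u^n\ell+O(|u|^{n+1})$ with $\ell\ne0$ and $n\ge2$, which is (C1). In case (ii), the corank is one and there are no transversal points near $x^*$, so (C2) holds. In case (iii), $h-h(x^*)$ is the product of $w-f(\xi)$ and a nonvanishing smooth function. Restricting to $A$ shows that $D^2f(0)$ is invertible, and Theorem~\ref{thm:class} applies.
\end{proof}

\section{Conclusion and outlook}

Transversality makes the decay in \eqref{eq:lal} uniform, but RRR converges without it. After a fast phase, the orbit is governed by the contact map. At a definite quadratic contact the gap still decays exponentially along each orbit (Theorem~\ref{thm:definite}). In corank one, the logarithmic solution time of the transversal case is replaced by the exact orders $\delta^{-(n-1)/n}$ at a definite contact of order $n$ and $\delta^{-1}$ at a saddle (Corollary~\ref{cor:order}, Theorem~\ref{thm:saddle}). These orders are the same for the flow and for every relaxation parameter in $(0,2)$.

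\paragraph{Outlook.}
For definite contact of corank at least two, the bounds in Theorem~\ref{thm:definite}(ii) do not match, and we do not know the exact order. We have not treated indefinite contact of higher corank, or degenerate contact at which transversal points accumulate. We also leave open whether, at a saddle, the gap decays exponentially for almost every nearby starting point.

\end{document}
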